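\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{hypo}{Hypothesis}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Optimal determination of the number of regimes for threshold Ornstein--Uhlenbeck processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when the number of regimes of a threshold Ornstein--Uhlenbeck process can be recovered from $n$ observations with mesh size $h\le1$. All parameters are unknown, and the number of regimes may grow with $n$. Consider a threshold at distance $w$ from its neighbors, where the diffusion coefficient, the drift and the slope of the drift jump by $\Delta_0$, $\Delta_1$ and $\Delta_2$. We attach to it the energy $nw\{\Delta_0^2+(h\wedge w^2)(\Delta_1^2+w^2\Delta_2^2)\}$. A multiscale estimator finds the number of regimes and isolates every threshold with probability $1-\delta$ once each energy exceeds a constant multiple of $\log(e/(w\delta))$. The only sampling condition is that $nh$ exceeds a multiple of $\log(en/\delta)$. For each of the three types of jump, we prove that no estimator succeeds when the energy is below a smaller multiple of $\log(e/(w\delta))$. In particular, the resolution limit for volatility regimes is of order $\log n/n$ at every such mesh size, so that order $n/\log n$ regimes can be counted exactly.
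\end{abstract}

\section{Introduction}\label{sec1}
Let $W=\{W_t\}_{t\ge0}$ be a standard Brownian motion on a filtered probability space satisfying the usual conditions. A threshold Ornstein--Uhlenbeck (OU) process with $m$ regimes solves
\begin{equation}\label{model}
\dd X_t=b(X_t)\dd t+\sigma(X_t)\dd W_t,\qquad b(x)=\beta_j-\alpha_jx,\quad \sigma(x)=\sigma_j\quad\text{for }\theta_{j-1}\le x<\theta_j,
\end{equation}
where $-\infty=\theta_0<\theta_1<\dots<\theta_m=\infty$. The solution exists and is unique (Le Gall, 1984). We observe $X$ at the times $t_k=kh$, $k=0,\dots,n$, with $0<h\le1$, and write $T=nh$. Our aim is to decide for which configurations the number $m$ can be learned from these data, and then to find $m$ and the thresholds $\Theta=(\theta_1,\dots,\theta_{m-1})$.

Threshold diffusions are used for interest rates (Su and Chan, 2015) and for the leverage effect in stock prices (Lejay and Pigato, 2019). For known thresholds, the coefficients can be estimated by moments when $m=2$ (Hu and Xi, 2022) or by quasi-likelihood (Mazzonetto and Pigato, 2024). Han and Zhang (2024) study least squares estimators (LSEs) and quadratic variation estimators for general $m$. They point out that finding $m$ and $\Theta$ is essential in practice. Their theory takes both as given, and their data analysis obtains them from a segmented regression routine.

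For unknown drift thresholds and continuous observations, limit theorems are due to Kutoyants (2012) and Su and Chan (2015), and a test of linearity to Su and Chan (2017). Closest to our question is Zhang (2024), who determines the number and values of thresholds by a sequential algorithm built on sup-Wald statistics. Brutsche and Rohde (2026) and Brutsche, Hahn and Rohde (2026) obtain the rate and limit law of the maximum likelihood estimator of the single threshold of an oscillating Brownian motion. For threshold autoregressions, see Chan (1993), Li and Ling (2012) and Yau, Tang and Lee (2015). To our knowledge, the results for diffusions all concern a fixed model. They do not say how narrow a regime, or how small a jump, can still be found.

For independent observations with a piecewise constant mean, the corresponding question is answered by the energy of a change-point (Frick, Munk and Sieling, 2014; Verzelen et al., 2023). We identify the energy of a threshold. For $j=1,\dots,m-1$, let
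\begin{gather*}
\Delta_{0,j}=|\sigma_{j+1}-\sigma_j|,\qquad \Delta_{1,j}=|b(\theta_j+)-b(\theta_j-)|,\qquad \Delta_{2,j}=|\alpha_{j+1}-\alpha_j|,\\
w_j=\min\{\theta_j-\theta_{j-1},\ \theta_{j+1}-\theta_j,\ 1\}.
\end{gather*}
For $0<w\le1$ and an error probability $\delta\in(0,1)$, define
\begin{equation}\label{energy}
\cE_j(w)=nw\left\{\Delta_{0,j}^2+(h\wedge w^2)\left(\Delta_{1,j}^2+w^2\Delta_{2,j}^2\right)\right\},\qquad \ell_w=\log\frac{e}{w\delta}.
\end{equation}
Theorem \ref{thm1} shows that $m$ is recovered with probability $1-\delta$ if $\cE_j(w_j)\ge C\ell_{w_j}$ for all $j$. Theorem \ref{thm2} shows that each of the three terms in the energy, and the logarithm, is optimal up to the constant. For jumps of a fixed small size, the smallest regime widths that can be resolved are therefore of the following orders (Theorem \ref{thm3}):
\begin{equation}\label{limits}
\begin{array}{ll}
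\text{jump of the diffusion coefficient:}& w_n^{(0)}=\log n/n,\\[2pt]
\text{jump of the drift:}& w_n^{(1)}=(\log T/T)\vee(\log n/n)^{1/3},\\[2pt]
\text{jump of the slope of the drift:}& w_n^{(2)}=(\log T/T)^{1/3}\vee(\log n/n)^{1/5}.
\end{array}
\end{equation}

These widths can be far below the typical increment $\sqrt h$. The path then crosses many regimes between two observations, and the Euler approximation behind least squares does not apply. Instead we localize two moment identities of Hansen and Scheinkman (1995) to windows of the state space. On a window without thresholds, they hold exactly for every $h$, whatever the coefficients are elsewhere. The first identity uses only the positions of the observations. The second uses consecutive pairs, and is needed for small jumps of $\sigma$ between wide regimes.

The calibration across scales follows D\"umbgen and Spokoiny (2001); see Brutsche and Rohde (2022) for multiscale tests of a continuously observed drift. Selecting the narrowest rejected window follows Baranowski, Chen and Fryzlewicz (2019) and Fryzlewicz (2024). For the influence of $h$ on the estimation of smooth coefficients, see Gobet, Hoffmann and Rei\ss{} (2004) and Chorowski (2018).

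The paper is arranged as follows. Section \ref{sec2} gives the moment identities and a local deviation inequality. Section \ref{sec3} constructs the estimator and proves the upper bound. Section \ref{sec4} proves the lower bound. Section \ref{sec5} shows that the LSEs keep their limit law when $m$ and $\Theta$ are unknown. Section \ref{sec6} discusses what remains open.

\section{Preliminaries}\label{sec2}
In this section, we fix the class of models and prove two tools. Let $\Lambda\ge2$ be given. The class $\cM$ consists of all models \eqref{model}, with arbitrary $m\ge1$, that satisfy the following hypothesis.

\begin{hypo}\label{h1}
The thresholds $\theta_1,\dots,\theta_{m-1}$ lie in $[0,1]$, and adjacent regimes have different triples $(\alpha_j,\beta_j,\sigma_j)$. Moreover $|\alpha_j|,|\beta_j|\le\Lambda$, $\Lambda^{-1}\le\sigma_j\le\Lambda$, $\alpha_1,\alpha_m\ge\Lambda^{-1}$, and $X$ is stationary.
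\end{hypo}

Any known bounded range for the thresholds is reduced to $[0,1]$ by an affine change of the state. Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ depend only on $\Lambda$, unless stated otherwise. In particular, they do not depend on $m$, $n$ or $h$. We write $\E_x$ for the expectation given $X_0=x$.

Put $a=\sigma^2/2$ and $\gamma=b/a$. The invariant density is $\pi=A/a$, where $A(x)$ is a constant multiple of $\exp\int_0^x\gamma$. We write $\pi(f)=\int f\pi$. The generator
\[
\cL f=a(f''+\gamma f')=(Af')'/\pi
\]
is self-adjoint in $L^2(\pi)$, with semigroup $P_t$. Its Dirichlet form $\cD(f)=\int Af'^2$ has $C_c^\infty(\R)$ as a core. We have $\gamma(x)\le C-cx$ for $x\ge-2$ and $\gamma(x)\ge-C-cx$ for $x\le3$. Hence
\begin{equation}\label{pi}
\pi\asymp1\ \text{ on }[-2,3],\qquad \int_x^\infty\pi\le C\pi(x)\ \text{ for }x\ge-2,\qquad \int_{-\infty}^x\pi\le C\pi(x)\ \text{ for }x\le3.
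\end{equation}
The one-dimensional Sobolev inequality then gives
\begin{equation}\label{sob}
\sup_{[-2,3]}f^2\le C\{\pi(f^2)+\cD(f)\}.
\end{equation}

The next proposition states the Hansen--Scheinkman identities in the form we need.

\begin{prop}\label{p1}
Under Hypothesis \ref{h1}, the following hold.
\begin{enumerate}[label=(\arabic*)]
\item For $f\in C_c^\infty(\R)$, $\ \pi(f'+\gamma f)=-\sum_jf(\theta_j)\{\pi(\theta_j+)-\pi(\theta_j-)\}$.
\item For $\varphi\in C_c^\infty(\R^2)$, $\ \E[(\cL_x\varphi-\cL_y\varphi)(X_0,X_h)]=0$, where $\cL_x$ and $\cL_y$ act on the first and the second variable.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof of Proposition \ref{p1}.}
Inside each regime $(f\pi)'=(f'+\gamma f)\pi$, which gives (1). Since $A$ is locally Lipschitz, $C_c^\infty(\R)$ lies in the domain of $\cL$. For $\varphi(x,y)=f_1(x)f_2(y)$, (2) is the identity $\langle\cL f_1,P_hf_2\rangle=\langle f_1,P_h\cL f_2\rangle$ in $L^2(\pi)$. A general $\varphi$ is a $C^2$ limit of sums of such products with supports in a fixed compact set.\hfill$\square$

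\medskip
For an interval $J=(z-w,z+w)$ with $z\in[0,1]$ and $w\le1$, and for a function $\psi(x,y)$, let
\[
S(\psi)=\frac1{nw}\sum_{k=0}^{n-1}\psi(X_{t_k},X_{t_{k+1}}),\qquad \bar S(\psi)=\E S(\psi),\qquad \|\psi\|_*=\sup_x|\E_x\psi(x,X_h)|.
\]
The following inequality reflects the local time scale $w^2$ of the process. Its proof bounds the norm of a tilted transition operator, as in Lezaud (1998).

\begin{prop}\label{p2}
Assume Hypothesis \ref{h1}. There is $c_*=c_*(\Lambda)>0$ with the following property. Let $|\psi(x,y)|\le\one_J(x)$, $1\le\ell\le c_*(nw\wedge T)$ and $\nu=\sqrt{\ell/(nw)}$. Then, with probability at least $1-10e^{-\ell}$,
\begin{equation}\label{dev}
|S(\psi)-\bar S(\psi)|\le C\left\{\nu+\frac{\nu w}{\sqrt h}\|\psi\|_*+\sqrt{\frac\ell T}\,|\bar S(\psi)|\right\}.
\end{equation}
\end{prop}

\noindent\textbf{Proof of Proposition \ref{p2}.}
Let $B$ be the expression in braces, $f(x)=\E_x\psi(x,X_h)$, and $H=\pm\ell f/(nwB)$. Since $\pi(f)=w\bar S(\psi)$, the three terms of $B$ give in turn
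\[
\|H\|_\infty\le\nu,\qquad \|H\|_\infty^2w^3\le h\ell/n,\qquad \pi(H)^2\le h\ell/n.
\]
We take $c_*\le1/4$, so that $\nu\le1/2$. Put $V=e^H-1$. Then $|\pi(V)-\pi(H)|\le C\nu^2w=C\ell/n$. As $\ell/n\le c_*h$, we also have $\pi(V)^2\le Ch\ell/n$.

Let $U(x)=\int_x^\infty(V-\pi(V))\pi$. By \eqref{pi}, $|U|\le C\|H\|_\infty w$ on $J$ and $|U|\le C|\pi(V)|\pi$ outside $J$. For $\varphi\in C_c^\infty(\R)$ with $\pi(\varphi^2)=1$, integration by parts and \eqref{sob} yield
\[
\pi(V\varphi^2)-\pi(V)=2\int U\varphi\varphi'\le\frac h4\cD(\varphi)+\frac4h\int\frac{U^2\varphi^2}{A}\le\frac h4\cD(\varphi)+\frac{C\ell}n\{1+\cD(\varphi)\}.
\]
Choose $c_*$ so that $C\ell/n\le h/4$, and put $r=\pi(V)+C\ell/n\ge-1/2$. In the sense of quadratic forms,
\[
e^H\le1+r-h\cL/2\le(1+r)(1-h\cL).
\]
Inversion reverses the order of positive operators, so $P_h\le(1-h\cL)^{-1}\le(1+r)e^{-H}$. Thus $0\le e^{H/2}P_he^{H/2}\le1+r$, and
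\[
\E\exp\sum_{k<n}H(X_{t_k})=\left\langle e^{H/2},(e^{H/2}P_he^{H/2})^ne^{-H/2}\right\rangle\le2e^{nr}\le2e^{n\pi(H)+C\ell}.
\]
By Markov's inequality, $|S(f)-\bar S(\psi)|\le CB$ with probability at least $1-4e^{-\ell}$.

Applying this to $\psi=\one_J(x)$, and noting that $\nu w/\sqrt h=\sqrt{w\ell/T}\le1$, we get $S(\one_J)\le C$ with probability at least $1-4e^{-\ell}$. By Hoeffding's lemma and the Markov property,
\[
\E\exp\left[nw\left\{\pm\nu S(\psi-f)-\nu^2S(\one_J)/2\right\}\right]\le1.
\]
Hence $|S(\psi-f)|\le\nu+\nu S(\one_J)/2$ with probability at least $1-2e^{-\ell}$. The three bounds together prove \eqref{dev}.\hfill$\square$

\section{The multiscale estimator based on discrete sampling}\label{sec3}
In this section, we first test whether a given window contains a threshold, and then combine the tests. The procedure involves two constants $C_0$ and $K$. They depend only on $\Lambda$ and are chosen in the proof of Proposition \ref{p3}. We impose one restriction on the sampling scheme.

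\begin{hypo}\label{h2}
$nh\ge K\log(en/\delta)$.
\end{hypo}

A \emph{window} is an interval $J=(z-w,z+w)$ with
\[
w\in\{1,2^{-1},2^{-2},\dots\},\qquad nw\ge K\ell_w,\qquad z\in(w/8)\mathbb{Z}\cap[0,1].
\]
For a window we write
\[
u=\frac{x-z}w,\qquad v=\frac{y-x}{\sqrt h},\qquad \lambda=\frac{\sqrt h}w,\qquad \nu=\sqrt{\frac{\ell_w}{nw}}.
\]
Every window has $w\ge1/n$, so Hypothesis \ref{h2} implies
\begin{equation}\label{small}
\nu\le K^{-1/2},\qquad \nu/\lambda=\sqrt{w\ell_w/T}\le\sqrt{\ell_w/T}\le K^{-1/2}.
\end{equation}

\subsection{Test one window for unknown $\alpha_j$, $\beta_j$ and $\sigma_j$}
Fix smooth nonnegative functions $F$, $G_-$ and $G_+$. The function $F$ is supported in $(-1/2,1/2)$ and equals $1$ on $[-1/4,1/4]$. The functions $G_\pm$ are nonzero and supported in $\pm(1/4,1)$. Let $\mathcal G=\{F,G_-,G_+,uG_-,uG_+\}$. For $G\in\mathcal G$ and a candidate $g$ for the function $\gamma$, put
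\[
\psi^G_g(x)=G'(u)+wg(x)G(u).
\]
For a smooth function $\chi$, put $\varphi^\chi(x,y)=F(u)\chi(v)$ and $\xi^\chi(x,y)=F(u)\chi'(v)$. With $\cA^g=\partial^2+g\partial$, define
\begin{equation}\label{eta}
\begin{aligned}
\eta^\chi_g&=w\sqrt h\,(\cA^g_x-\cA^g_y)\varphi^\chi\\
&=-\left\{2F'(u)+w(g(x)+g(y))F(u)\right\}\chi'(v)+\lambda\left\{F''(u)+wg(x)F'(u)\right\}\chi(v).
\end{aligned}
\end{equation}
We use the functions
\[
\chi_\circ(v)=vF(v/R),\qquad \chi_\kappa(v)=(v^3/3-\kappa v)F(v/R),\qquad 0\le\kappa\le2\Lambda^2.
\]
Thus $S(\xi^{\chi_\kappa})$ is a truncated quadratic variation statistic, and $\kappa$ is a candidate for $\sigma^2$.

Let $Z$ be standard normal. As $R\to\infty$, we have $\E\chi_\circ'(\varsigma Z)\to1$, $\E\chi_\kappa'(\varsigma Z)\to\varsigma^2-\kappa$ and $\E[\varsigma Z\chi_\kappa''(\varsigma Z)]\to2\varsigma^2$, uniformly in $\kappa$ and $\varsigma\in[\Lambda^{-1},\Lambda]$. We may therefore fix $R=R(\Lambda)$ such that, for all these $\kappa$ and $\varsigma$,
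\begin{equation}\label{R}
\E\chi_\kappa'(\varsigma Z)=e_\varsigma(\kappa_\varsigma-\kappa),\qquad \E[\varsigma Z\chi_\kappa''(\varsigma Z)]\ge\varsigma^2,
\end{equation}
where $e_\varsigma\in[1/2,2]$ and $\kappa_\varsigma\in[0,2\Lambda^2]$.

The window is \emph{accepted} if there are $g(x)=p+qx$ with $|p|,|q|\le2\Lambda^3$, and $\kappa\in[0,2\Lambda^2]$, such that
\begin{equation}\label{acc1}
\max_{G\in\mathcal G}|S(\psi^G_g)|\le C_0\nu(1+\lambda^{-1})
\end{equation}
and, in the case $\lambda\le1/K$, also
\begin{equation}\label{acc2}
|S(\xi^{\chi_\kappa})|\le C_0(\nu+\lambda),\qquad |S(\eta_g^{\chi_\kappa})|\le C_0\nu.
\end{equation}
Otherwise it is \emph{rejected}.

\begin{prop}\label{p3}
There are $C_0$, $K$ and $C_1$, depending only on $\Lambda$, such that under Hypotheses \ref{h1}--\ref{h2} the following hold together with probability at least $1-\delta$.
\begin{enumerate}[label=(\arabic*)]
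\item Every window that contains no threshold is accepted.
\item Every window that contains exactly one threshold $\theta_j$, with $|\theta_j-z|\le w/8$ and $\cE_j(w)>C_1\ell_w$, is rejected.
\end{enumerate}
\end{prop}

\noindent\textbf{Proof of Proposition \ref{p3}.}
We consider only windows with no threshold, or with a single threshold $\theta=\theta_j$ satisfying $|\theta-z|\le w/8$. Let $\sigma_-$ and $\sigma_+$ be the values of $\sigma$ on the left and right parts of $J$, and put
\[
D=|\sigma_+-\sigma_-|,\qquad \varrho=\sigma_+^2/\sigma_-^2-1,\qquad \Gamma=w\sup_J|g-\gamma|.
\]
If there is no threshold, we set $\theta=z$, and then $D=\varrho=0$. In all cases $|\varrho|\asymp D$, $|\pi(\theta+)-\pi(\theta-)|\asymp D$ and $\Gamma\le Cw$.

Below, Proposition \ref{p2} is applied with $\ell=10\ell_w$ to at most $23$ deterministic functions per window, each bounded by $C\one_J(x)$. This is allowed for $K\ge10/c_*$. There are at most $9/w$ windows of half-width $w$, so the total failure probability is at most
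\[
\sum_w(9/w)\cdot230\,(w\delta/e)^{10}\le\delta.
\]
We work on the event where all these bounds hold. The constants $c$ and $C$ depend neither on $C_0$ nor on $K$.

\smallskip\noindent\emph{Step 1: the statistics $S(\psi_g^G)$.} By (1) of Proposition \ref{p1},
\[
\bar S(\psi_g^G)=-G\Big(\frac{\theta-z}w\Big)\{\pi(\theta+)-\pi(\theta-)\}+\int w(g-\gamma)\,G\,\pi\,\dd u.
\]
To the right of $\theta$, the function $w(g-\gamma)$ has the form $k_0+k_1u$, and
\[
k_0\bar S(\psi_g^{G_+})+k_1\bar S(\psi_g^{uG_+})=\int(k_0+k_1u)^2G_+\pi\,\dd u\ge c(k_0^2+k_1^2).
\]
The same holds to the left of $\theta$, so $\Gamma\le C\max_G|\bar S(\psi^G_g)|$. The choice $G=F$ then bounds $D$. Hence
\begin{equation}\label{mean1}
\max_{G\in\mathcal G}|\bar S(\psi_g^G)|\asymp\Gamma+D.
\end{equation}
Each $\psi^G_g$ is a linear combination, with bounded coefficients, of the three functions obtained for $g=0,1,x$. Their means are $O(w+D)$, and $w\sqrt{\ell_w/T}\le\nu/\lambda$. Therefore \eqref{dev} and \eqref{small} give, uniformly in $g$ and $G$,
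\begin{equation}\label{noise1}
|(S-\bar S)(\psi_g^G)|\le C\{\nu(1+\lambda^{-1})+K^{-1/2}D\}.
\end{equation}

\smallskip\noindent\emph{Step 2: the statistics $S(\xi^{\chi_\kappa})$.} In Steps 2--4 we assume $\lambda\le1/K$, and we take $K\ge8R$. Then $\varphi^\chi$ is supported in $J\times J$, and $|y-x|\le R\sqrt h$ on its support.

Put $\omega=\lambda+D$ and $\kappa_*=\kappa_{\sigma_-}$. Start $X$ at a point $x$ with $|u|\le1/2$, and let $V=(X_h-x)/\sqrt h$ and $Z=W_h/\sqrt h$. For $t\le h$, Chebyshev's inequality gives $\PP_x(X_t\notin J)\le C\lambda^2$. By It\^o's isometry and $h\le\lambda^2$,
\begin{equation}\label{couple}
\E_x|V-\sigma_-Z|^2\le C(h+D^2+\lambda^2)\le C\omega^2.
\end{equation}
With \eqref{R}, this yields
\begin{equation}\label{cond}
\E_x\chi_\kappa'(V)=e_{\sigma_-}(\kappa_*-\kappa)+O(\omega).
\end{equation}
We have $\chi_\kappa=\chi_{\kappa_*}+(\kappa_*-\kappa)\chi_\circ$. Apply \eqref{dev} to $\xi^{\chi_\circ}$ and to $\xi^{\chi_{\kappa_*}}$. For the latter, both $\|\cdot\|_*$ and the mean are $O(\omega)$. We obtain, uniformly in $\kappa$,
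\begin{equation}\label{xi}
S(\xi^{\chi_\kappa})=e_{\sigma_-}(\kappa_*-\kappa)\int F\pi\,\dd u+O\big(\nu+\omega+K^{-1/2}|\kappa-\kappa_*|\big).
\end{equation}

\smallskip\noindent\emph{Step 3: the mean of $S(\eta^\chi_g)$.} Let $\chi$ be $\chi_\circ$ or one of the $\chi_\kappa$, and let $\mu_\chi=\sup_{|u|\le1/2}|\E_x\chi'(V)|$. We claim that
\begin{equation}\label{mean2}
\bar S(\eta^\chi_g)=\varrho\,\pi(\theta-)\,\E[\sigma_-Z\chi''(\sigma_-Z)]+O\big((\Gamma+D)(\mu_\chi+\lambda)+D\sqrt\omega\big).
\end{equation}
On $J$ we have $\cL=\frac12\sigma_-^2(1+\varrho\one_{[\theta,\infty)})\cA^\gamma$. Define $\eta^\chi_\gamma$ by \eqref{eta} with $\gamma$ in place of $g$. Then (2) of Proposition \ref{p1} gives the exact formula
\begin{equation}\label{three}
\bar S(\eta_g^\chi)=\bar S(\eta^\chi_g-\eta^\chi_\gamma)-\varrho\,\bar S(\one_{\{x\ge\theta\}}\eta^\chi_\gamma)-\varrho\,\bar S\Big((\one_{\{x\ge\theta\}}-\one_{\{y\ge\theta\}})F\{\lambda^{-1}\chi''+w\gamma(y)\chi'\}\Big).
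\end{equation}

On the support of $\varphi^\chi$, the points $x$ and $y$ can lie on different sides of $\theta$ only if $|x-\theta|\le R\sqrt h$. This confines $u$ to a set of length $O(\lambda)$. If they lie on the same side, then the values of $w(g-\gamma)$ at $x$ and $y$ differ by $O(\Gamma\lambda)$, because this function is affine on that side. Likewise, the values of $w\gamma$ differ by $O(\lambda)$. By \eqref{eta}, the first term of \eqref{three} is thus
\[
-2\bar S\big(w(g-\gamma)(x)F\chi'\big)+O(\Gamma\lambda)=O\big(\Gamma(\mu_\chi+\lambda)\big).
\]
In the same way, the second term is $O(D(\mu_\chi+\lambda))$.

In the third term put $x=\theta+t\sqrt h$. Only $|t|\le R$ contributes, and $F=1$ there. The last mean in \eqref{three} therefore equals
\[
\int_{-R}^R\pi(x)\,\E_x\big[(\one_{\{t\ge0\}}-\one_{\{t+V\ge0\}})\chi''(V)\big]\dd t+O(\lambda).
\]
Replacing $\pi(x)$ by $\pi(\theta-)$ costs $O(\omega)$. Replacing $V$ by $\sigma_-Z$ costs $O(\sqrt\omega)$. Indeed, $\chi''$ is Lipschitz, and by \eqref{couple} the indicator changes with probability at most
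\[
\PP_x(|V-\sigma_-Z|>\sqrt\omega)+\PP(|t+\sigma_-Z|\le\sqrt\omega)\le C\sqrt\omega.
\]
Finally, $\int_{-R}^R(\one_{\{t\ge0\}}-\one_{\{t+v\ge0\}})\dd t=-v$ for $|v|\le R$. This proves \eqref{mean2}.

\smallskip\noindent\emph{Step 4: the fluctuation of $S(\eta^\chi_g)$.} By \eqref{eta}, $\eta^\chi_g=-2\psi^F_g(x)\chi'(v)+O(\lambda)$. Together with \eqref{cond} and \eqref{mean2}, this shows that for every candidate $g$,
\[
\|\eta_g^{\chi_{\kappa_*}}\|_*\le C\omega,\qquad |\bar S(\eta_g^{\chi_{\kappa_*}})|\le C(D+w\lambda),\qquad |\bar S(\eta_g^{\chi_\circ})|\le C(D+w).
\]
Apply \eqref{dev} to $\eta_g^{\chi_{\kappa_*}}$ and $\eta_g^{\chi_\circ}$ for $g=0,1,x$. By \eqref{small}, the respective errors are $O(\nu+K^{-1/2}D)$ and $O(\nu/\lambda+K^{-1/2}D)$. Taking linear combinations gives, uniformly in $g$ and $\kappa$,
\begin{equation}\label{noise2}
|(S-\bar S)(\eta_g^{\chi_\kappa})|\le C\{\nu+|\kappa-\kappa_*|\nu/\lambda+K^{-1/2}D\}.
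\end{equation}

\smallskip\noindent\emph{Step 5: conclusion.} Suppose that $J$ contains no threshold. Take $g=\gamma$ on $J$ and $\kappa=\kappa_*$, so that $\Gamma=D=0$. By \eqref{mean1}, \eqref{noise1}, \eqref{xi}, \eqref{mean2} and \eqref{noise2}, the window is accepted if $C_0$ is a large enough constant, independent of $K$. We fix such a $C_0$, which proves (1). From now on $C$ may depend on $C_0$.

Suppose next that $J$ contains the single threshold $\theta_j$ and is accepted, with candidates $g$ and $\kappa$. For large $K$, \eqref{acc1}, \eqref{mean1} and \eqref{noise1} give
\begin{equation}\label{GD}
\Gamma+D\le C\nu(1+\lambda^{-1}).
\end{equation}
If $\lambda>1/K$, then $D\le CK\nu$. If $\lambda\le1/K$, then $\Gamma+D\le C\nu/\lambda$ and $\omega\le CK^{-1/2}$. In that case \eqref{acc2}, \eqref{xi} and \eqref{cond} give $|\kappa-\kappa_*|+\mu_{\chi_\kappa}\le C(\nu+\lambda+D)$. By \eqref{R}, \eqref{mean2} and \eqref{noise2},
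\[
C_0\nu\ge|S(\eta_g^{\chi_\kappa})|\ge cD-C\Big\{\nu+\frac\nu\lambda(\nu+\lambda+D)+K^{-1/4}D\Big\}\ge(c-CK^{-1/4})D-C\nu.
\]
We now fix $K$ large enough for all the steps above and for $CK^{-1/4}\le c/2$. In both cases we then have $D\le C\nu$, where $C$ depends only on $\Lambda$.

The jumps of $w\gamma$ and $w^2\gamma'$ at $\theta_j$ are $O(\Gamma)$, since $g$ is affine. As $b=a\gamma$, it follows that $w\Delta_{1,j}+w^2\Delta_{2,j}\le C(\Gamma+D)$. Since $h\wedge w^2=w^2(1\wedge\lambda^2)$, \eqref{GD} yields
\[
\cE_j(w)\le Cnw\{D^2+(1\wedge\lambda^2)(\Gamma+D)^2\}\le C_1nw\nu^2=C_1\ell_w.
\]
This proves (2).\hfill$\square$

\subsection{Estimate $m$ and $\Theta$}
Select a narrowest rejected window, taking the leftmost in case of ties, and discard all windows that meet it. Repeat until no rejected window is left. Let $\hat m-1$ be the number of selected windows, and let $\hat\theta_1<\dots<\hat\theta_{\hat m-1}$ be their centers. The properties of this estimator are as follows.

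\begin{thm}\label{thm1}
There is $C_2=C_2(\Lambda)$ such that under Hypotheses \ref{h1}--\ref{h2} the following hold together with probability at least $1-\delta$.
\begin{enumerate}[label=(\arabic*)]
\item Every selected window contains a threshold. In particular, $\hat m\le m$.
\item For every $j$ and every $r\le w_j$ with $\cE_j(r)\ge C_2\ell_r$, some selected window of half-width at most $r/8$ contains $\theta_j$ and no other threshold.
\item If $\cE_j(w_j)\ge C_2\ell_{w_j}$ for all $j$, then $\hat m=m$ and $|\hat\theta_j-\theta_j|\le r_j/8$ for all $j$, where $r_j\le w_j$ solves $\cE_j(r_j)=C_2\ell_{r_j}$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm1}.}
We work on the event of Proposition \ref{p3}. The selected windows are rejected and disjoint, which gives (1).

For (2), take the dyadic $w\in(r/16,r/8]$ and a center $z$ with $|z-\theta_j|\le w/8$. Then $\cE_j(w)\ge16^{-5}\cE_j(r)$ and $\ell_w\le4\ell_r$. Also $\cE_j(w)\le Cnw$, because the jumps are bounded. For large $C_2$ we therefore have $nw\ge K\ell_w$ and $\cE_j(w)>C_1\ell_w$. So $(z-w,z+w)$ is a rejected window. By the selection rule, it meets a selected window of half-width at most $w$. The latter lies within distance $4w\le w_j/2$ of $\theta_j$, and it contains a threshold by (1). This threshold can only be $\theta_j$.

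Part (3) follows from (1) and (2), since $\cE_j(r)/\ell_r$ is continuous and increasing in $r$ and tends to $0$ as $r\to0$.\hfill$\square$

\begin{rmk}
Part (2) makes no assumption on the other thresholds. A threshold of high energy is found even if arbitrarily many undetectable ones are present.
\end{rmk}

\begin{rmk}
If $X_0=x\in[-2,3]$ is fixed, we discard the observations before time $1$. By \eqref{sob} and the spectral theorem, $|P_tf(x)|^2\le C\pi(f^2)$ for $t\ge1$. Hence Theorem \ref{thm1} holds for the remaining sample with probability at least $1-C\sqrt\delta$.
\end{rmk}

\section{The lower bound and the resolution limits}\label{sec4}
In this section, we show that the condition of Theorem \ref{thm1} cannot be weakened. For $d\in\{0,1,2\}$, let $\cM_d(w,s)$ be the set of models in $\cM$ with $w_j\ge w$ and $\Delta_{d,j}\ge s$ for every threshold. It includes the models with $m=1$. The three terms of \eqref{energy} correspond to
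\[
E_0(w,s)=nws^2,\qquad E_1(w,s)=nw(h\wedge w^2)s^2,\qquad E_2(w,s)=nw^3(h\wedge w^2)s^2.
\]
Under Hypothesis \ref{h2}, Theorem \ref{thm1} gives $\PP(\hat m\ne m)\le\delta$ on $\cM_d(w,s)$ whenever $E_d(w,s)\ge C_2\ell_w$.

\subsection{A local time change of the OU process}
Let $\cL_0=\partial^2-y\partial$ be the generator of the OU process with $\alpha=1$, $\beta=0$ and $\sigma=\sqrt2$. Its invariant density $\pi_0$ is standard normal. Its transition density $p^0_t(x,\cdot)$ is normal with mean $e^{-t}x$ and variance $\tau_t^2=1-e^{-2t}$, and $t/2\le\tau_t^2\le2t$ for $t\le1$. For an interval $J\subset[0,1]$ of length $8w$, define
\[
N_t(x)=\frac1{\sqrt t}\int_J\exp\Big(-\frac{(y-e^{-t}x)^2}{16t}\Big)\dd y,\qquad k(x)=\int_0^h\Big(\frac th\Big)^{1/8}N_t(x)^2\,\frac{\dd t}t.
\]
Since $N_t\le C(1\wedge w/\sqrt t)$ and $\int N_t(x)\dd x\le Cw$, we have
\begin{equation}\label{k}
\int k(x)\dd x\le Cw\,(1\wedge w^2/h)^{1/8}.
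\end{equation}
Girsanov's theorem does not apply to a change of $\sigma$. The following estimate replaces it.

\begin{prop}\label{p4}
There is a numerical constant $\eps_0>0$ with the following property. Let $\rho$ be measurable with $|\rho-1|\le\eps\one_J$, where $\eps\le\eps_0$. Then the diffusion $Y$ with generator $\cL_0/\rho$ has, at time $h$, the transition density $\rho(y)\{1+f(x,y)\}p^0_h(x,y)$, where
\[
\int f(x,y)^2p_h^0(x,y)\dd y\le C\eps^2k(x).
\]
\end{prop}

\noindent\textbf{Proof of Proposition \ref{p4}.}
Fix $x$, and put $\mu_t=p_t^0(x,\cdot)$ and $q^0_t=\mu_t/\pi_0$. Start $Y$ at a time $t_*\in(0,h)$ with density proportional to $\rho\mu_{t_*}$. Write its density at time $t\in[t_*,h]$ as
\[
\rho\pi_0q_t=\rho v_t\mu_t,\qquad v_t=1+f_t.
\]
The process $Y$ is reversible with respect to $\rho\pi_0$. So $q$ is obtained by applying its semigroup to a constant multiple of the bounded function $q^0_{t_*}$, and
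\[
\rho\pi_0\,\partial_tq=(\pi_0q')',\qquad \pi_0\,\partial_tq^0=(\pi_0(q^0)')'.
\]

We first note that $v$ is bounded. The function $q$ is bounded, and $q^0$ is bounded below on $[t_*,h]\times\bar J$. So $q$ is at most a constant multiple of $q^0$ on that set and at time $t_*$. Until it hits $\bar J$, the process $Y$ moves as the OU process. The strong Markov property at this hitting time extends the inequality to $[t_*,h]\times\R$.

Let $\Psi(t)=\int\rho f_t^2\mu_t=\int\rho\pi_0q_t^2/q_t^0-2+\int\rho\mu_t$. Using the two equations and $q=vq^0$, we find
\begin{equation}\label{Psi}
\begin{aligned}
\Psi'&=2\int v\,(\pi_0q')'-\int v^2(\pi_0(q^0)')'-\int(\rho-1)(v^2-1)\partial_t\mu\\
&=-2\int f'^2\mu-\int(\rho-1)(2f+f^2)\partial_t\mu.
\end{aligned}
\end{equation}
To justify this, insert a cutoff $\zeta(y/M)$ in $\int\rho\pi_0q^2/q^0$, with $\zeta\in C_c^\infty(\R)$ equal to $1$ near $0$. The only additional term is $\int v^2\mu\,\cL_0[\zeta(\cdot/M)]$. It tends to $0$ as $M\to\infty$, uniformly in $t$, because $v$ is bounded. Thus $\Psi$ is absolutely continuous and the last line of \eqref{Psi} gives $\Psi'$ almost everywhere.

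Put $Z=(y-e^{-t}x)/\tau_t$, $Q=\tau_t^2\int f'^2\mu$, $\bar f=\int f\mu$ and $H=Q+\bar f^2$. The Gaussian Poincar\'e inequality gives $\int f^2\mu\le H$. Gaussian integration by parts gives $\int Z^2f^2\mu\le2\int f^2\mu+4Q$. Integrating the derivative of $f^2e^{-Z^2/2}$ then gives $\sup f^2e^{-Z^2/2}\le CH$. Therefore
\[
\int_J(1+Z^2)(|f|+f^2)\mu\le C(\sqrt H\,N_t+H).
\]
From $\int\rho v\mu=1$ we get $\bar f=-\int(\rho-1)(1+f)\mu$, so $|\bar f|\le C\eps(N_t+\sqrt H)$. For small $\eps_0$ this implies $H\le2Q+C\eps^2N_t^2$. Also $\Psi\le2H$. On $J$,
\[
|\partial_t\mu|=\left|(Z^2-1)/\tau_t^2+1-yZ/\tau_t\right|\mu\le C(1+Z^2)\mu/t.
\]
Inserting these bounds in \eqref{Psi} and decreasing $\eps_0$ if necessary, we obtain
\[
t\Psi'\le-Q+C\eps(\sqrt H\,N_t+H)\le-H/4+C\eps^2N_t^2\le-\Psi/8+C\eps^2N_t^2.
\]
Hence $\Psi(h)\le(t_*/h)^{1/8}\Psi(t_*)+C\eps^2k(x)$, and $\Psi(t_*)\le C$.

Let $t_*\to0$. The initial law tends to the point mass at $x$. By the Feller property, the law at time $h$ tends weakly to the transition law of $Y$ from $x$. Along a subsequence, $f_h$ converges weakly in $L^2(\mu_h)$, and its limit has the stated properties.\hfill$\square$

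\subsection{Necessity of the energy condition}
The next theorem holds for every $n$ and every $h\le1$.

\begin{thm}\label{thm2}
There are numerical constants $c_2,s_0,w_0>0$ with the following property. Let $d\in\{0,1,2\}$, $0<s\le s_0$, $0<w\le w_0$ and $0<\delta\le1/4$. If $E_d(w,s)\le c_2\ell_w$, then every estimator $\tilde m$ based on $\{X_{t_k}\}_{k=0}^n$ satisfies
\[
\sup_{\cM_d(w,s)}\PP(\tilde m\ne m)>\delta.
\]
The same holds for the easier problem of deciding between $m=1$ and $m>1$.
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm2}.}
We use the truncated second moment method (Ingster and Suslina, 2003). The main point is that perturbations at different levels are nearly orthogonal, even when one increment can cross all of them. Write $E=E_d(w,s)$ and $\eps=sw^d$. The constants $s_0$ and $w_0$ are taken small enough throughout.

\smallskip\noindent\emph{Step 1: the alternatives.} Let $\PP_0$ be the law of the stationary process with generator $\cL_0$. For $i=1,\dots,M$ with $M=\lfloor w^{-1/32}\rfloor$, put $z_i=iw^{1/8}$ and $J_i=[z_i,z_i+8w)$. We define a stationary law $\PP_i$ by changing the coefficients on $J_i$.

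If $d=0$, take $\sigma=\sqrt2+s$ and $b(x)=-\sigma^2x/2$ on $J_i$. The generator is $\cL_0/\rho$ with $\rho=2/\sigma^2$. In this case let $\Phi$ be the identity map.

If $d\ge1$, let $\mathsf B_d$ be the cardinal B-spline of degree $d$. It is nonnegative, is supported on $[0,d+1]$, and has integral $1$. Its $d$th derivative is piecewise constant and jumps by a nonzero integer at each knot. Keep $\sigma=\sqrt2$ and take $b(x)=-x+B_i'(x)$, where
\[
B_i(x)=2\eps\left\{\mathsf B_d\Big(\frac{x-z_i}w\Big)-a_i\,\mathsf B_d\Big(\frac{x-z_i}w-4\Big)\right\}.
\]
For $a_i\in[1/2,2]$,
\[
\int(e^{-B_i}-1)e^{x^2/2}\dd x=-2\eps we^{z_i^2/2}\{1-a_i+O(w)\}.
\]
We choose $a_i\in[1/2,2]$ so that this integral vanishes. The scale functions $\mathsf s_0$ and $\mathsf s_i$, with derivatives $e^{x^2/2}$ and $e^{x^2/2-B_i}$, can then be normalized to agree outside $J_i$. The map $\Phi=\mathsf s_0^{-1}\circ\mathsf s_i$ sends $J_i$ onto itself, and
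\begin{equation}\label{Phi}
|\Phi'-1|\le C\eps\one_{J_i},\qquad |\Phi(x)-x|\le C\eps w\one_{J_i}(x).
\end{equation}
Under $\PP_i$, the process $\Phi(X)$ has scale function $\mathsf s_0$ and generator $\cL_0/\rho$, where $\rho=(\Phi'\circ\Phi^{-1})^{-2}$.

In all cases $\PP_i$ belongs to $\cM_d(w,s)$ and has $m>1$, and $|\rho-1|\le C\eps\one_{J_i}$. The invariant density $\pi_i$ is proportional to $\rho\pi_0$ if $d=0$, and to $e^{B_i}\pi_0$ if $d\ge1$. Hence $\pi_i\le C\pi_0$ and $\int\pi_i\pi_j/\pi_0\le1+Cw$.

In Steps 2 and 3 we exhibit likelihood ratios $L_i=\dd\PP_i/\dd\PP_0$, on a $\sigma$-field containing the observations, and random variables $R_{ij}\ge0$ such that
\begin{equation}\label{goal}
\E_0[L_iL_je^{-R_{ij}}]\le1+Cw,\qquad \E_iR_{ii}\le C_3E,\qquad \E_iR_{ij}\le C_3Ew^{1/16}\quad(i\ne j).
\end{equation}
Here $\E_i$ is the expectation under $\PP_i$, and $C_3$ is a numerical constant.

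\smallskip\noindent\emph{Step 2: the case $d\ge1$ and $w>\sqrt h$.} Here $E=T\eps^2/w$. Let $L_i$ be the likelihood ratio of the whole path on $[0,T]$, given by Girsanov's theorem, and put
\[
R_{ij}=\frac12\int_0^TB_i'(X_t)B_j'(X_t)\dd t.
\]
Then $L_iL_je^{-R_{ij}}$ is $(\pi_i\pi_j/\pi_0^2)(X_0)$ times an exponential martingale. Moreover $R_{ij}=0$ for $i\ne j$, and $\E_iR_{ii}\le CTw(\eps/w)^2$. This gives \eqref{goal}.

\smallskip\noindent\emph{Step 3: the case $d=0$ or $w\le\sqrt h$.} Here $E=nw\eps^2$. Let $u_i(x,y)$ be the ratio of the transition densities at time $h$ under $\PP_i$ and $\PP_0$. Let $\mathsf Q(\dd x,\dd y)=\pi_0(x)p_h^0(x,y)\dd x\dd y$. Define disjoint subsets of $\R^2$ by
\[
A_i=\begin{cases}\{(x,y):y\in J_i\},&h>w^{1/2},\\ \{(x,y):\operatorname{dist}(x,J_i)<w^{1/8}/4\},&h\le w^{1/2}.\end{cases}
\]
We claim that
\begin{equation}\label{loc}
\int(u_i-1)^2\dd\mathsf Q\le C\eps^2w,\qquad \int_{A_i^c}(u_i-1)^2\dd\mathsf Q\le C\eps^2w^{9/8}.
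\end{equation}

By Proposition \ref{p4} with $J=J_i$,
\[
u_i(x,y)=\Phi'(y)\rho(\Phi y)\{1+f(\Phi x,\Phi y)\}\Upsilon,\qquad \Upsilon=\frac{p_h^0(\Phi x,\Phi y)}{p_h^0(x,y)}.
\]
Let $Z=(y-e^{-h}x)/\tau_h$. If $d\ge1$, then by \eqref{Phi} applying $\Phi$ to $x$ and $y$ changes $Z$ by at most $C\eps(w/\sqrt h)\{\one_{J_i}(x)+\one_{J_i}(y)\}$. On $\{|Z|\le1/\eps\}$ we thus have $\Upsilon\asymp1$ and
\begin{equation}\label{point}
(u_i-1)^2\le Cf(\Phi x,\Phi y)^2\,\Upsilon+C\eps^2(1+Z^2)\left\{\one_{J_i}(y)+(1\wedge w^2/h)\one_{J_i}(x)\right\}.
\end{equation}
If $d=0$, then $\Upsilon=1$ and \eqref{point} holds everywhere. If $d\ge1$, then $|B_i'|\le1$, so Girsanov's theorem and Jensen's inequality give $\int u_i^4\dd\mathsf Q\le C$. By the Cauchy--Schwarz inequality, the set $\{|Z|>1/\eps\}$ then contributes at most $Ce^{-1/(4\eps^2)}\le C\eps^4\le C\eps^2w^2$ to the integrals in \eqref{loc}.

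For fixed $x$, the integral of the first term of \eqref{point} against $p_h^0(x,y)\dd y$ is at most $C\eps^2k(\Phi x)$. The $\mathsf Q$-integrals of $(1+Z^2)\one_{J_i}(x)$ and $(1+Z^2)\one_{J_i}(y)$ are $O(w)$. With \eqref{k}, this proves the first bound in \eqref{loc}. It also proves the second bound when $h>w^{1/2}$, since then $w^2/h\le w$ and $\one_{J_i}(y)=0$ on $A_i^c$.

Now let $h\le w^{1/2}$. On $A_i^c$ we have $x\notin J_i$ and $\Phi x=x$. Moreover $|y'-e^{-t}x|\ge cw^{1/8}$ for all $y'\in J_i$ and $t\le h$. The Gaussian tail bound in the variable $x$ shows that the integrals of $k(x)$ and of $(1+Z^2)\one_{J_i}(y)$ over $A_i^c$ are at most $Cw\exp(-cw^{-1/4})$. This completes the proof of \eqref{loc}.

Define
\[
r_{ij}(x)=\int|u_i-1||u_j-1|\,p_h^0(x,y)\dd y,\qquad R_{ij}=\sum_{k<n}r_{ij}(X_{t_k}),\qquad L_i=\frac{\pi_i}{\pi_0}(X_0)\prod_{k<n}u_i(X_{t_k},X_{t_{k+1}}).
\]
Since $\int u_iu_jp_h^0(x,y)\dd y\le1+r_{ij}(x)\le e^{r_{ij}(x)}$, successive conditioning gives the first bound in \eqref{goal}. By stationarity, $\E_iR_{ij}\le Cn\int r_{ij}\pi_0$. For $i\ne j$ we have $A_i^c\cup A_j^c=\R^2$. So \eqref{loc} and the Cauchy--Schwarz inequality give the other two bounds in \eqref{goal}.

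\smallskip\noindent\emph{Step 4: the second moment.} Let
\[
\Omega_i=\Big\{R_{ii}\le100C_3E,\ \ \sum_{j\ne i}R_{ij}\le100C_3Ew^{1/32}\Big\},\qquad \bar L=\frac1M\sum_{i=1}^ML_i\one_{\Omega_i}.
\]
By \eqref{goal} and Markov's inequality, $\PP_i(\Omega_i)\ge0.98$ and
\[
\E_0\bar L^2\le(1+Cw)\left\{M^{-1}e^{100C_3E}+\exp(100C_3Ew^{1/32})\right\}.
\]
Choose $c_2$ so that $E\le c_2\ell_w$ implies $100C_3E\le\frac1{64}\log\frac1{w\delta}$. Then, for small $w_0$ and all $\delta\le1/4$,
\[
\delta\,\E_0\bar L^2\le(1+Cw)\left\{2w^{1/64}+\delta^{1-w^{1/32}}w^{-w^{1/32}}\right\}\le\frac12.
\]
Suppose that $\PP_0(\tilde m\ne1)\le\delta$ and $\PP_i(\tilde m\ne1)\ge1-\delta\ge3/4$ for all $i\ge1$. Then
\[
0.73\le\E_0[\bar L\one_{\{\tilde m\ne1\}}]\le(\delta\,\E_0\bar L^2)^{1/2}<0.71,
\]
which is impossible. This proves both assertions.\hfill$\square$

\medskip
The two theorems identify the resolution limits \eqref{limits}.

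\begin{thm}\label{thm3}
Fix $d\in\{0,1,2\}$ and $s\in(0,s_0]$. Let $h=h_n\le1$ satisfy $nh/\log n\to\infty$. There are $c',C'>0$, depending only on $\Lambda$ and $s$, such that the following hold for all large $n$.
\begin{enumerate}[label=(\arabic*)]
\item If $C'w_n^{(d)}\le w\le1$, the estimator $\hat m$ with $\delta=1/T$ satisfies $\PP(\hat m\ne m)\le1/T$ on all of $\cM_d(w,s)$.
\item If $w\le c'w_n^{(d)}$, every estimator of $m$ errs with probability greater than $1/4$ for some model in $\cM_d(w,s)$.
\end{enumerate}
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm3}.}
We have $E_0=s^2nw$, and $E_d=s^2\min\{Tw^{2d-1},nw^{2d+1}\}$ for $d\ge1$. In (1), Hypothesis \ref{h2} holds for large $n$. Moreover $\ell_w\le3\log n$ if $d=0$, and $\ell_w\le3\log T\le3\log n$ if $d\ge1$. So $E_d\ge C_2\ell_w$ for large $C'$, and Theorem \ref{thm1} applies.

In (2) take $\delta=1/4$ and $c'\le1$. Either $nw^{2d+1}\le c'\log n$, and then $\ell_w\ge\frac16\log n$; or $d\ge1$ and $Tw^{2d-1}\le c'\log T$, and then $\ell_w\ge\frac14\log T$. In both cases $E_d\le c_2\ell_w$ for small $c'$, and Theorem \ref{thm2} applies.\hfill$\square$

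\section{The LSE for unknown $m$ and $\Theta$}\label{sec5}
We return to the drift estimators of Han and Zhang (2024). Take $\delta=1/n$. Removing the selected windows from $\R$ leaves intervals $\hat I_1<\dots<\hat I_{\hat m}$. Let $(\hat\alpha_i,\hat\beta_i)$ minimize
\[
\sum_{k=0}^{n-1}\left|X_{t_{k+1}}-X_{t_k}-(\beta-\alpha X_{t_k})h\right|^2\one_{\{X_{t_k}\in\hat I_i\}}.
\]
Put $I_i=[\theta_{i-1},\theta_i)$, $\phi(x)=(-x,1)^\top$ and $\Sigma_i=\int_{I_i}\phi\phi^\top\pi$. The limit law below is the same as for known thresholds.

\begin{thm}\label{thm4}
Fix a model in $\cM$, and let $nh/\log n\to\infty$ and $nh^2\to0$. Then $\PP(\hat m=m)\to1$, and for $i=1,\dots,m$,
\[
\sqrt{nh}\,(\hat\alpha_i-\alpha_i,\ \hat\beta_i-\beta_i)^\top\longrightarrow\mathcal N(0,\sigma_i^2\Sigma_i^{-1})\quad\text{in distribution}.
\]
\end{thm}

\noindent\textbf{Proof of Theorem \ref{thm4}.}
Here constants may depend on the model. Fix a small $r>0$. Then $\cE_j(r)/\log n\to\infty$ for every $j$. By Theorem \ref{thm1}, with probability tending to one, $\hat m=m$ and each threshold lies in its own selected window of half-width at most $r$. On this event $\hat I_i\subset I_i$, and the normalized error equals $\Sigma_n(\hat I_i)^{-1}U_n(\hat I_i)$, where
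\[
\Sigma_n(I)=\frac1n\sum_{k<n}(\phi\phi^\top\one_I)(X_{t_k}),\qquad U_n(I)=\frac1{\sqrt T}\sum_{k<n}(\phi\one_I)(X_{t_k})\{X_{t_{k+1}}-X_{t_k}-b(X_{t_k})h\}.
\]

We have $|b(y)-b(x)|\le C|y-x|+C\sum_j\one_{\{|x-\theta_j|\le|y-x|\}}$. For $t\le h$, Chebyshev's inequality gives
\[
\PP_x(|X_t-x|\ge|x-\theta_j|)\le1\wedge\frac{Ch(1+x^2)}{(x-\theta_j)^2}.
\]
Hence $\E[|\phi(X_0)||b(X_t)-b(X_0)|]\le C\sqrt h$. The drift part of $U_n(I)$ is therefore $O_P(\sqrt{nh^2})$, uniformly in $I$.

For a deterministic interval $I\subset[-1,2]$, the martingale part of $U_n(I)$ has second moment at most $C|I|$. At each scale, at most $17$ windows contain a given threshold. Summing over the scales $w\le r$ shows that $U_n(\hat I_i)-U_n(I_i)=O_P(\sqrt r)+o_P(1)$. Also $\Sigma_n(\hat I_i)-\Sigma_n(I_i)=O_P(r)$. The implied constants do not depend on $r$, so both differences are $o_P(1)$.

As $h\to0$, stationarity and It\^o's isometry give
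\[
\Sigma_n(I_i)=\frac1T\int_0^T(\phi\phi^\top\one_{I_i})(X_t)\dd t+o_P(1),\qquad U_n(I_i)=\frac{\sigma_i}{\sqrt T}\int_0^T(\phi\one_{I_i})(X_t)\dd W_t+o_P(1).
\]
The ergodic theorem and the martingale central limit theorem finish the proof.\hfill$\square$

\section{Discussion}\label{sec6}
We have shown that the energy \eqref{energy} decides, up to constants, whether the regimes of a discretely observed threshold OU process can be counted. One estimator attains the bound for all three types of threshold, at fixed and at vanishing mesh sizes, with no bound on $m$ and no knowledge of the widths or the jumps.

Three questions remain. First, the constants in Theorems \ref{thm1} and \ref{thm2} do not match. The constants $C_0$ and $K$ come from the proofs, and we have not calibrated them numerically. Second, we do not claim that the radii $r_j$ are optimal for locating a threshold once it has been found; a local refinement should improve them. Third, the upper bound needs a time horizon of at least logarithmic length. On a bounded horizon, the energy should involve the local time of the observed path.

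\end{document}
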